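# How Long Does an MLP Take to Learn Power Control?

Claude

*Autonomous unpublished manuscript*

## A Stretched-Exponential Separation from GNNs under Small-Step SGD

**Abstract.** Graph neural networks (GNNs) outperform multi-layer perceptrons (MLPs) in large communication networks. Existing theory credits them with a polynomial advantage, obtained by comparing upper bounds. We prove a much larger gap for unsupervised sum-rate training in the $K$-user Rayleigh interference channel at any fixed signal-to-noise ratio. Both networks receive the same amplitude-clipped complex channel coefficients. Both have logistic units, width at least $K$ and a zero-initialized output layer, and all layers are trained by plain stochastic gradient descent (SGD) with a small inverse-polynomial step size. With high probability as $K\to\infty$, a GNN reaches a sum rate of $\log K-O(\log\log K)$ nats in polylogarithmic training time (step size times number of steps), even from a single sample. An MLP of any fixed depth, given unlimited fresh data, stays below the rate of full-power transmission, about one nat, for time $\exp(K^c)$. The separation extends beyond the kernel scaling, and to magnitude inputs when the noise power grows as a small power of $K$. With unclipped complex inputs, an MLP also needs $\Omega(K^2)$ samples to reach rate $\Omega(\log K)$, whatever its step size and training time.

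**Index Terms:** Communication networks, power control, graph neural networks, stochastic gradient descent, lower bounds.

## I. Introduction

Power control is a standard test of deep learning in communication networks. The first solutions used MLPs, trained to imitate an optimization algorithm [1] or to maximize the sum rate directly [2]. Their performance deteriorates as the number $K$ of users grows, whereas GNNs, which share weights among users, remain effective [3].

Shen, Zhang and Letaief [4] asked how large the advantage of GNNs is, and whether enough data can remove it. In the neural tangent kernel (NTK) regime [5], they reported factors of order $K\log K$ in convergence and $K$ in generalization. A factor $K^2$ in sample size was added in [6]. These factors compare upper bounds, so they do not show that an MLP fails. Moreover, the theorems of [4] concern convex losses, while its experiments use the nonconvex sum rate. For that loss, Song et al. [7] exhibited bad local optima with two users and proved convergence only to stationary points.

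Lower bounds for fully connected networks are known in other settings. Rotation invariance gives polynomial sample bounds [8], [9], recently also for wireless measurements [10]. Superpolynomial time bounds were obtained in [11], [12] for Boolean targets, using perturbed gradients or a hardness assumption. For unmodified SGD, Barzilai and Shamir [13] proved a bound of $\exp(d^{1/3})$ steps in dimension $d$, for two-layer networks with the correlation loss and a high-frequency periodic target. Their bounds for deep networks require a narrow first layer and a condition on the gradients along the trajectory.

In this paper we analyze both architectures on the sum-rate loss itself. We assume i.i.d. Rayleigh fading, sigmoid outputs, width at least $K$ and a zero-initialized output layer. With complex inputs at a fixed signal-to-noise ratio (SNR), small-step SGD keeps a smooth MLP with a sigmoidal last hidden layer below the full-power rate for time $\exp(K^c)$ (Theorem 2). This needs no hardness assumption and holds even with exact gradients. With clipped inputs, the same algorithm takes a GNN to rate $(1-o(1))\log K$ in polylogarithmic time (Theorem 3). This is the leading-order rate of optimal on-off scheduling [14]. We also prove a quadratic sample lower bound for MLPs with unclipped complex inputs (Theorem 4).

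The MLP fails although a simple threshold policy performs well. Raising all powers slightly reduces the effect of noise, and the MLP learns this before it finds which of its $K^2$ inputs belongs to which user. Its outputs then saturate. Saturation is a known cause of slow policy-gradient training [15]–[17]. Here we show that an unsaturated, randomly initialized MLP is driven into it, and that weight sharing prevents this. The proofs use three classical ideas: Lindeberg's replacement method, Łojasiewicz's path-length argument and Novikoff's perceptron argument.

## II. Preliminaries

### A. Power Control in Interference Channels

Let $H=(h_{kj})\in\mathbb C^{K\times K}$ have independent $\mathcal{CN}(0,1)$ entries, and put $g_{kj}=|h_{kj}|^2$. For powers $p\in[0,1]^K$, the sum rate in nats is
$$R(p,g)=\sum_{k}\log\Big(1+\frac{g_{kk}p_k}{I_k}\Big),\qquad I_k=\sigma^2+\sum_{j\ne k}g_{kj}p_j .$$
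Throughout, $\sigma_0^2\le\sigma^2\le\sqrt K$ for a fixed $\sigma_0>0$. The partial derivatives are
$$D_k=\frac{\partial R}{\partial p_k}=\frac{g_{kk}}{I_k+g_{kk}p_k}-\sum_{j\ne k}\frac{g_{jj}p_j\,g_{jk}}{I_j(I_j+g_{jj}p_j)} .\tag{1}$$
We write $J_{\rm full}=\mathbb E R(\mathbf 1,g)$ for the rate without power control.

### B. MLPs and Message Passing GNNs

Each link $e=(k,j)$ is presented to the network as $x_e=\psi(h_e)\in\mathbb R^2$, where $\psi$ is measurable and $\|\psi(h)\|\le1+|h|^2$. We identify $\mathbb C$ with $\mathbb R^2$ and call $\psi$ *odd* if $\psi(-h)=-\psi(h)$. Two examples are
$$\psi_{\rm c}(h)=h\min\{1,\sqrt\Gamma/|h|\},\qquad \psi_{\rm m}(h)=\min\{|h|,\sqrt\Gamma\},$$
where $\Gamma=\log(K/\sigma^2)-A\log\log K$ and $A=3000$. Only the first is odd. We make no attempt to optimize numerical constants.

Both networks output $p_k=\varphi(f_k)$, where $\varphi(z)=1/(1+e^{-z})$. We put $G_k=\partial R/\partial f_k=\varphi'(f_k)D_k$.

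The **MLP** has $L$ hidden layers of width $M$:
$$\phi_0=\frac xK,\qquad z_l=W_l\phi_{l-1}+b_l,\qquad \phi_l=\frac{\varphi_l(z_l)}{\sqrt M},\qquad f_k=v_k^T\phi,\quad \phi=(1,\phi_L).$$
The activations $\varphi_l$ are $C^2$ with bounded first and second derivatives, and $0\le\varphi_L\le1$. The first coordinate of $v_k$ is the output bias.

The **GNN** has one round of message passing with mean aggregation:
$$a_k=\frac1{K-1}\sum_{j\ne k}\frac{\varphi(W'[x_{jj};x_{jk};x_{kj}]+b')}{\sqrt M},\qquad \chi_k=\Big(1,\frac{\varphi(W[x_{kk};a_k]+b)}{\sqrt M}\Big),$$
and $f_k=v^T\chi_k$. Both of its hidden layers have width $M$.

### C. Training

Hidden weights and biases start as independent $\mathcal N(0,1)$ variables, and the output layer starts at zero. A superscript $0$ denotes initial values. The vector $\theta$ consists of the output layer and of the displacement of the hidden parameters divided by $\sqrt\gamma$. Let $R_H(\theta)$ be the rate on channel $H$, and let $J(\theta)=\mathbb E_HR_H(\theta)$ be the test rate. SGD on the negative sum rate, with mini-batches $\mathcal B_n$, is
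$$\theta_0=0,\qquad \theta_{n+1}=\theta_n+\frac{\eta}{|\mathcal B_n|}\sum_{H\in\mathcal B_n}\nabla R_H(\theta_n).$$
We call $n\eta$ the *training time*.

The factor $\gamma$ multiplies the learning rate of the hidden layers. The choice $\gamma=1$ is the NTK scaling. For the MLP, $\gamma=M/K$ makes the learning rates of the effective weights proportional to fan-out over fan-in, as in the feature-learning scaling of [18].

Positive constants $c,C$ depend only on $\sigma_0$, $L$ and the activations, and may change from line to line. The symbol $\asymp$ means equality up to such constants. We always take $K$ sufficiently large.

## III. Main Results

We first compute the rate of policies that ignore the channel, which will govern the training of the MLP. We then state the separation.

### A. Power Control Without Channel Knowledge

For a deterministic $p$, let $\bar R(p)=\mathbb E R(p,g)$ and $\bar D_k=\partial\bar R/\partial p_k$. Put $\mu=\sigma^2/K^2$.

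**Lemma 1.** *We have $J_{\rm full}\le K/(K-1)$. If $p\in[1/3,1]^K$ and $\max_{k,j}|p_k-p_j|\le c$, then*
$$\bar D_k\asymp\mu,\qquad |\bar D_k-\bar D_j|\le C\mu|p_k-p_j|,\qquad J_{\rm full}-\bar R(p)\asymp\mu\sum_k(1-p_k).$$

*Proof.* Let $P=\sum_kp_k$ and $\omega(s)=e^{-\sigma^2s}\prod_j(1+sp_j)^{-1}$. As in [19], take expectations in $\log(1+X/I)=\int_0^\infty e^{-sI}(1-e^{-sX})\,ds/s$. This gives $\bar R(p)=P\int_0^\infty\omega$, and hence the first claim. Differentiating, and then using $\int\omega=-\int s\omega'$, we get
$$\bar D_k=\int_0^\infty\omega\Big(1-\frac{Ps}{1+sp_k}\Big)ds=\int_0^\infty s\omega\Big(\sigma^2+\sum_j\frac{sp_j(p_k-p_j)}{(1+sp_j)(1+sp_k)}\Big)ds .$$
Since $e^{-2Ks}\le\omega\le(1+s/3)^{-K}$, we have $\int s\omega\asymp K^{-2}$ and $\int s^2\omega\asymp K^{-3}$. The second expression then gives $\bar D_k\asymp\mu$, and the first bounds $\bar D_k-\bar D_j$. The last claim follows by integrating along the segment from $p$ to $\mathbf 1$. ∎

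Thus nearly equal powers that ignore the channel are all pushed upward, at every SNR.

### B. Overview of the Separation

**Theorem 1.** *Fix $\sigma^2>0$ and $L\ge1$. Let both networks have logistic activations, any width $M\ge K$, $\gamma=1$ and encoding $\psi_{\rm c}$. There are $c,C>0$ such that, for SGD with $\eta=K^{-C}$ and one fresh sample per step, the following hold with probability $1-o(1)$.*

1. *After $\lceil(\log K)^{70}/\eta\rceil$ steps, the GNN has test rate at least $\log K-O(\log\log K)$. This remains true if one sample is reused at every step.*
2. *For the first $\exp(K^c)/\eta$ steps, the MLP has test rate less than $J_{\rm full}\le K/(K-1)$.*

*The same holds for $\psi_{\rm m}$ if $\sigma^2=K^\alpha$ with fixed $0<\alpha\le1/2$. In that case the leading term in part 1 is $(1-\alpha)\log K$, and $c$ also depends on $\alpha$.*

*Proof.* Part 2 is Theorem 2 with $\Delta\ge K^{1/8}$ or $\Delta=K^\alpha$. Part 1 is Theorem 3, since only polynomially many samples are used. ∎

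## IV. Detailed Analysis

### A. Convergence of MLPs

**Theorem 2 (MLPs stall below the full-power rate).** *There are $c_0,C_0>0$, depending only on $\sigma_0$, $L$ and the activations, with the following property. Let $M\ge K$ and $1\le\gamma\le M/K$, and put*
$$\Delta=\begin{cases}\sigma^2K^{1/7}&\text{if $\psi$ is odd and }\gamma\le M^{1/3},\\ \sigma^2&\text{otherwise.}\end{cases}$$
*Suppose that $\Delta^{c_0}\ge\log K$ and $\eta\le(K\gamma)^{-C_0}$. Train the MLP with fresh mini-batches of any size, or with the exact gradient $\nabla J$. Then, with probability $1-O(1/K)$,*
$$J(\theta_n)<J_{\rm full}\qquad\text{whenever }n\eta\le\exp(\Delta^{c_0}).$$

Put $\Lambda=\Delta^{2c_0}\ge(\log K)^2$. No constant $C$ below depends on $c_0$. We choose $c_0$ so small that every power $\Lambda^C$ that occurs is $o(\Delta)$, and hence $o(K)$.

Let $\bar v$ be the average of the $v_k$, and let $\beta$ be its first coordinate. Every feature vector $\phi$ lies in the convex cone
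$$\mathcal C=\{(t,u)\in\mathbb R\times\mathbb R^M:\ u\ge0,\ \|u\|\le t\}.$$
We will confine SGD to the region $\Omega$ defined by
$$\|\theta\|\le\sqrt K\Lambda^2,\qquad \max_{k,j}\|v_k-v_j\|\le\frac1\Lambda,\qquad \operatorname{dist}(\bar v,\mathcal C)\le\frac1\Lambda,\qquad \beta\le\Lambda. \tag{2}$$

Put $q=e^{-f_1}$ and $Q=\mathbb Eq$. Note that $t\le(t,u)^T\phi\le2t$ for $(t,u)\in\mathcal C$. Hence in $\Omega$ we have $\beta\ge-1/\Lambda$ and, for every input,
$$\beta-\frac4\Lambda\le f_k\le2\beta+\frac5\Lambda,\qquad |f_k-f_j|\le\frac2\Lambda,\qquad p_k\ge\frac13,\qquad 1-p_k\asymp\varphi'(f_k)\asymp q. \tag{3}$$
In particular, $e^{-2\Lambda-1}\le q\le2e^{-\beta}\le3$. For any random variable $X\ge0$, Hölder's inequality therefore gives
$$\mathbb E[qX]\le CQ^{1-1/\Lambda}\|X\|_{L^\Lambda}\le CQ\|X\|_{L^\Lambda}. \tag{4}$$
This bounds errors relative to $Q$, even when $Q$ is exponentially small.

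For a link $e$ and $s\in[-1,1]$, let $x^s$ be $x$ with $x_e$ replaced by $sx_e$. Dots denote $s$-derivatives of the network evaluated at $x^s$. In moment bounds, $s$ is uniform.

**Lemma 2 (One link has little influence).** *With probability $1-O(1/K)$ over the initialization, each link $e$ has a random variable $U=U(x,s)\ge1+\|x_e\|$ with $\|U\|_{L^{18\Lambda}}\le\Lambda^C$ such that, for all $\theta\in\Omega$,*
$$\|\dot\phi\|\le\Lambda^C\|x_e\|/K,\qquad\text{and}\qquad \|\ddot\phi\|\le\Lambda^CU^6K^{-8/7}\quad\text{if }\gamma\le M^{1/3}.$$

*Proof.* With probability $1-e^{-cK}$, the following all have operator norm at most $3\sqrt M$: the matrices $W_l^0$ for $l\ge2$, the $M\times2$ blocks of $W_1^0$ that belong to the links, and the vectors $b_l^0$. In $\Omega$, the hidden parameters have moved by at most $\varrho=\sqrt{\gamma K}\Lambda^2\le\sqrt M\Lambda^2$. The chain rule gives $\|\dot\phi_l\|\le\Lambda^C\|x_e\|/K$ and $\|\dot\phi^0_l\|\le C\|x_e\|/K$ for all $l$.

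For fixed $(x,s)$, write $\dot z_l^0=\|\dot\phi^0_{l-1}\|\,\xi_l$. Given the earlier layers, $\xi_l$ is standard Gaussian; we set it to zero if $\dot\phi^0_{l-1}=0$. Define
$$U=1+\|x_e\|+\frac{\|x\|}K+\frac{\|z_1^0\|}{\sqrt M}+\sum_l\Big(\frac{\|\xi_l\|_4}{M^{1/4}}+\frac{\|\xi_l\|_\infty}{\sqrt{\log M}}\Big).$$
Its $L^{18\Lambda}$ norm over $(x,s)$ and the initialization is at most $\Lambda^C$. By Markov's inequality, conditioning on the initialization increases this bound by a factor of at most $K^{3/(18\Lambda)}\le2$, except with probability $K^{-3}$. We take a union bound over $e$.

Induction over the layers gives $\|\phi_l\|\le\Lambda^CU$ and $\|z_l-z_l^0\|\le\Lambda^C\varrho U$. Also,
$$\|\dot z_l-\dot z_l^0\|\le\varrho\|\dot\phi_{l-1}\|+C\|\dot z_{l-1}-\dot z^0_{l-1}\|+C\|z_{l-1}-z^0_{l-1}\|\,\|\dot z^0_{l-1}\|_\infty,$$
where only the first term is present for $l=1$. Thus $\|\dot z_l-\dot z_l^0\|\le\Lambda^C\varrho\sqrt{\log M}\,U^3/K$. Together with $\|\dot z_l^0\|_4\le CM^{1/4}U^2/K$, this gives
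$$\frac{\|\dot z_l\|_4^2}{\sqrt M}\le\frac{\Lambda^CU^6}{K^2}\Big(1+\frac{\gamma K\log M}{\sqrt M}\Big)\le\Lambda^CU^6K^{-8/7},$$
where we used $\gamma\le M^{1/3}$ and $M\ge K$. Finally, $\ddot\phi_0=0$ and $\|\ddot\phi_l\|\le\Lambda^C\|\ddot\phi_{l-1}\|+C\|\dot z_l\|_4^2/\sqrt M$. ∎

We condition on this event from now on. The next lemma says that the output layer is trained almost as if the input were independent of the true channel.

**Lemma 3 (Decoupling).** *Let $\bar G_k=\varphi'(f_k)\bar D_k(p(x))$. For $\theta\in\Omega$,*
$$|J-\mathbb E\bar R(p(x))|\le\Lambda^{-4}K\mu Q,\qquad \|\nabla_{v_k}J-\mathbb E[\bar G_k\phi]\|\le\Lambda^{-4}\mu Q .$$

*Proof.* Let $\Phi(x,g)$ be $R(p(x),g)$ or $G_k\phi$. Let $x'$ encode an independent channel $H'$. We must bound $\mathbb E\Phi(x,g)-\mathbb E\Phi(x',g)$. Replace the entries of $x$ by those of $x'$ one at a time. Every intermediate input has the law of $x$.

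At link $e$, regard $\Phi$ as a function of that link's input $y$ and gain $g_e$, and put
$$B(y,g_e)=\Phi(y,g_e)-\Phi(0,g_e)-\Phi(y,0)+\Phi(0,0)=\int_0^1\!\!\int_0^1\partial_s\partial_t\Phi(sy,tg_e)\,ds\,dt .$$
The replacement changes the expectation by $\mathbb EB(x_e,g_e)-\mathbb EB(x_e',g_e)$. If $\psi$ is odd, each of these two pairs keeps its law when its first entry is negated. We may then replace $B$ by
$$\frac{B(y,g_e)+B(-y,g_e)}2=\frac12\int_0^1\!\!\int_{-1}^1(1-|s|)\,\partial_s^2\partial_t\Phi(sy,tg_e)\,ds\,dt .$$
So it suffices to bound $\sum_e\mathbb E\|\partial_s^i\partial_t\Phi\|$, with $i=2$ in the first case of the definition of $\Delta$ and $i=1$ in the second.

Let
$$Y=1+\max_eg_e+K\Big/\min_{j\ne j'}\sum_{a\notin\{j,j'\}}g_{ja}.$$
An exponential variable has $L^r$ norm at most $r$. The inverse of a sum of $K-2$ independent ones has $L^r$ norm at most $1/(K-2-r)$. Since $\Lambda\ge\log K$, a maximum over $K^2$ variables costs only a constant factor. Hence $\|Y\|_{L^{18\Lambda}}\le C\Lambda$.

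Scale $g_e$ by $t\in[0,1]$, and allow complex powers with $\operatorname{Re}p_j\ge1/6$ and $|p_j|\le2$. Each factor in the denominators of (1) has modulus at least $K/(6Y)$, and $g_e$ occurs in only one term. Thus $|\partial_tD_k|\le CY^6w_{k,e}$, where
$$w_{k,e}=\begin{cases}K^{-1}&\text{for }e=(k,k),\\ K^{-2}&\text{for other $e$ on the diagonal, in row $k$ or in column $k$,}\\K^{-3}&\text{otherwise.}\end{cases}$$
Note that $\sum_ew_{k,e}\le5/K$. By Cauchy's estimates, the same bound holds on $[1/3,1]^K$ for the first two $p$-derivatives of $\partial_tD_k$ in any direction of sup-norm one.

Put $N_1=\|\dot\phi\|$ and $N_2=\|\ddot\phi\|+\|\dot\phi\|^2$. We have $\|v_j\|\le2\Lambda$ and $|\varphi''|,|\varphi'''|\le C\varphi'$. By (3) and the chain rule,
$$\|\partial_s^i\partial_t(G_k\phi)\|+|\partial_s^{i-1}\partial_t(G_k\dot f_k)|\le\Lambda^Cw_{k,e}Y^6N_i\,q(x^s).$$
By Lemma 2, $q(x^s)\le q(x)\exp(\Lambda^C\|x_e\|/K)$, and the exponential factor has bounded $L^{3\Lambda}$ norm. The same lemma gives $\|N_i\|_{L^{3\Lambda}}\le\Lambda^CK\mu/\Delta$ in both cases. By (4) and Hölder's inequality, the right side above has expectation at most $\Lambda^Cw_{k,e}K\mu Q/\Delta$.

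Summing over $e$ proves the gradient bound. Since $\partial_sR=\sum_kG_k\dot f_k$, summing over $k$ as well proves the bound on $J$. ∎

*Proof of Theorem 2.*

**Step 1: Drift.** Let $\mathcal E=J_{\rm full}-J$. In $\Omega$, Lemma 1 and (3) give $\bar G_k\asymp\mu q$. Hence, by Lemmas 1 and 3,
$$\mathcal E\asymp K\mu Q,\qquad (\nabla_{v_k}J)_1\asymp\mu Q,\qquad \operatorname{dist}(\nabla_{v_k}J,\mathcal C)\le\Lambda^{-4}\mu Q. \tag{5}$$
So $J<J_{\rm full}$ throughout $\Omega$. The $K$ bias coordinates alone give
$$\|\nabla J\|\ge c\,\mathcal E/\sqrt K. \tag{6}$$

Next, write
$$\bar G_k-\bar G_j=\bar D_j\big(\varphi'(f_k)-\varphi'(f_j)\big)+\varphi'(f_k)(\bar D_k-\bar D_j)$$
and multiply by $f_k-f_j$. The second term contributes at most $C\mu q^2(f_k-f_j)^2$. If $\beta\ge1$, the first contribution is nonpositive, because $\varphi'$ decreases on $[0,\infty)$. If $\beta<1$, it is at most $C\mu(f_k-f_j)^2$, and $q\asymp1$. Using $q\le2e^{-\beta}$ and Lemma 3, we obtain
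$$\langle v_k-v_j,\nabla_{v_k}J-\nabla_{v_j}J\rangle\le C\mu Q\big(e^{-\beta}\|v_k-v_j\|^2+\Lambda^{-5}\big). \tag{7}$$

**Step 2: A logarithmic clock.** Let $\Omega'$ be defined by (2) with all four bounds halved. Let $\mathcal M_n=\theta_n-\eta\sum_{i<n}\nabla J(\theta_i)$ be the accumulated sampling noise. Let $\tau$ be the first $n$ for which $\theta_n\notin\Omega'$ or $\|\mathcal M_n\|>1$. Put $\delta_i=\eta\mu Q(\theta_i)$ and $S_n=\sum_{i<n}\delta_i$. For $n\le\tau$, (5) gives
$$cS_n-\|\mathcal M_n\|\le\beta_n\le CS_n+\|\mathcal M_n\|.$$
For $i<\tau$ it follows that $e^{-\beta_i}\le Ce^{-cS_i}$ and $\delta_i\le C\eta e^{-cS_i}\le1$. Hence $e^{cS_{i+1}}-e^{cS_i}\le C\eta$, and therefore
$$\sum_{i<\tau}\delta_ie^{-\beta_i}\le C,\qquad S_n\le C\log(2+n\eta)\quad(n\le\tau). \tag{8}$$

**Step 3: The noise is summable.** On $[1/3,1]^K$, all first and second partial derivatives of $R$ in $p$ are at most $CK$ in absolute value. Indeed, $R$ is a signed sum of $2K$ logarithms, and every gain inside a logarithm is at most three times its argument.

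Let $\partial$ denote differentiation along a unit vector in $\theta$. In $\Omega$, the layer recursion gives $\|\partial z_l\|,\|\partial^2z_l\|\le(K\gamma)^C(1+\|x\|)^2$. No power of $M$ appears, because $\|W_l\|\le4\Lambda^2\sqrt M$ for $l\ge2$, while
$$\sqrt M\|\partial\phi_l\|\le C\|\partial z_l\|,\qquad \sqrt M\|\partial^2\phi_l\|\le C\big(\|\partial^2z_l\|+\|\partial z_l\|^2\big).$$
Consequently,
$$\|\nabla R_H\|+\|\nabla^2R_H\|\le(K\gamma)^Cq\,(1+\|x\|)^4. \tag{9}$$
By (4), $\mathbb E\|\nabla R_H\|^2\le(K\gamma)^Ce^{-\beta}\mu Q$. With (8), this yields
$$\mathbb E\sum_{i<\tau}\|\theta_{i+1}-\theta_i\|^2\le\eta(K\gamma)^C. \tag{10}$$

Let $\Psi$ be $\log\mathcal E$ or one of the functions $\|v_k-v_j\|^2$. By (4), (5) and (9), its gradient and Hessian are bounded by $(K\gamma)^C$ on $\Omega$. Apply Markov's inequality to (10). Apply Doob's $L^2$ inequality to $\mathcal M_{n\wedge\tau}$ and to the $O(K^2)$ martingales $\sum_{i<n\wedge\tau}\langle\nabla\Psi(\theta_i),\mathcal M_{i+1}-\mathcal M_i\rangle$.

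If $C_0$ is large enough, the following then holds with probability $1-O(1/K)$. Every segment $[\theta_i,\theta_{i+1}]$ with $i<\tau$ lies in $\Omega$, and by Taylor's formula, for all $n\le\tau$ and all $\Psi$,
$$\|\mathcal M_n\|\le\frac1K,\qquad \Big|\Psi(\theta_n)-\Psi(0)-\eta\sum_{i<n}\langle\nabla\Psi,\nabla J\rangle(\theta_i)\Big|\le\frac1K. \tag{11}$$

**Step 4: No early exit.** Suppose that $n\le\tau$ and $n\eta\le e^{\sqrt\Lambda}$. Then $S_n\le C\sqrt\Lambda$ by (8). We check the four conditions that define $\Omega'$.

- The mean bias satisfies $\beta_n\le C\sqrt\Lambda$.
- Distance to a convex cone is subadditive, so (5) gives $\operatorname{dist}(\bar v,\mathcal C)\le\Lambda^{-4}S_n+1/K$.
- By (7) and (11), the value $d_n$ of $\|v_k-v_j\|^2$ at step $n$ satisfies $d_n\le C\sum_{i<n}\delta_ie^{-\beta_i}d_i+C\Lambda^{-4}$. Grönwall's inequality and (8) give $d_n\le C\Lambda^{-4}$.
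- By (6), (11), (5) and $Q\ge e^{-2\Lambda-1}$,
$$\eta\sum_{i<n}\|\nabla J(\theta_i)\|\le C\sqrt K\,\eta\sum_{i<n}\frac{\|\nabla J(\theta_i)\|^2}{\mathcal E(\theta_i)}\le C\sqrt K\Big(\log\frac{\mathcal E(0)}{\mathcal E(\theta_n)}+1\Big)\le C\sqrt K\Lambda .$$
Thus $\|\theta_n\|\le C\sqrt K\Lambda$.

Hence $\theta_n\in\Omega'$ and $\|\mathcal M_n\|\le1$, so $n\ne\tau$. We conclude that $\tau\eta>e^{\sqrt\Lambda}=\exp(\Delta^{c_0})$. ∎

**Role of the kernel regime:** The proof never replaces the network by its tangent kernel. The feature-learning choice $\gamma=M/K$ is covered for $M\le K^{3/2}$ in the first case of the theorem, and for every $M\ge K$ in the second.

### B. Convergence of GNNs

Write $\lambda=\log K$ and $\nu=\sigma^2/K$, so that $e^{-\Gamma}=\nu\lambda^A$.

**Theorem 3 (GNNs learn from one sample).** *Let $\psi\in\{\psi_{\rm c},\psi_{\rm m}\}$, $M\ge K$, $1\le\gamma\le M/K$ and $\eta\le\lambda^{-2}$. Train the GNN with arbitrary mini-batches from a set of $m$ independent samples, where $1\le m\le\exp(\lambda^{3/2})$. Then, with probability $1-o(1)$,*
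$$J(\theta_N)\ge\Gamma-3\qquad\text{for }N=\lceil\lambda^{70}/\eta\rceil .$$

We first reduce the problem to one about a single user. The initial messages $a_k^0$ have a common mean $\bar a$ over $H$. Define
$$\chi(x)=\big(1,\ \varphi(W^0[x;\bar a]+b^0)/\sqrt M\big),\qquad x\in\mathbb R^2 .$$
With probability $1-o(1)$, we have $\|W^0\|,\|b^0\|\le C\sqrt M$, and the first two columns of $W^0$ have bounded empirical fourth moments. We condition on this event. Then $\chi$ and its first two derivatives are bounded by $C$.

In the single-user quantities below, $h\sim\mathcal{CN}(0,1)$, $g=|h|^2$, $\tilde g=\min\{g,\Gamma\}$, $\chi=\chi(\psi(h))$, $F=v^T\chi$ and $p=\varphi(F)$. Put
$$Z=\mathbb Ep+\nu,\qquad r(v)=\frac{\mathbb E[gp]}Z,\qquad \mathcal A(v)=\frac{\mathbb E[p(1-p)(\tilde g-r)^2]}Z .$$
Given the phase of $h$ and the event $g>\Gamma$, the vector $\chi$ is constant and $g$ has mean $\Gamma+1$. Thus $r\le\Gamma+1\le\lambda$. Differentiating and using $|\varphi'|,|\varphi''|\le\varphi$, we get
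$$\nabla r=\mathbb E[p(1-p)(g-r)\chi]/Z,\qquad \|\nabla r\|+\|\nabla^2r\|\le Cr. \tag{12}$$

**Lemma 4 (One sample represents the population).** *For all $H$ outside a set of probability $e^{-c\lambda^2}$, and all $\|\theta\|\le\lambda^{72}$,*
$$|R_H(\theta)-r(v)|+\|\nabla_\theta R_H(\theta)-\nabla_\theta r(v)\|\le\lambda^{-200}.$$

*Proof.* Let $\varepsilon=\lambda^{-300}$. Divide the range of $g$ into $[\Gamma,\infty)$ and intervals of length between $\varepsilon^2$ and $2\varepsilon^2$. Divide the phases into arcs of length between $\varepsilon$ and $2\varepsilon$. Each resulting cell $B\subset\mathbb C$ satisfies
$$\operatorname{diam}\psi(B)\le C\varepsilon\sqrt\lambda,\qquad K\,\mathbb P(B)\ge cK\varepsilon^3e^{-\Gamma}\ge\varepsilon^{-6},\qquad K\,\mathbb E[g1_B]\ge c\varepsilon^{-4}.$$
Outside a set of probability $e^{-c\lambda^2}$, the following hold for all $k$ and $B$.

- All gains are at most $\lambda^2$.
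- The sums of $1$, $g_{kj}$, $g_{jj}$ and $g_{jj}g_{jk}$ over $\{j\ne k:h_{jj}\in B\}$ are within factors $1\pm\varepsilon$ of $K\mathbb P(B)$, $K\mathbb P(B)$, $K\mathbb E[g1_B]$ and $K\mathbb E[g1_B]$, respectively. This is Bernstein's inequality with the gains truncated at $\lambda^2$.
- We have $\|a_k^0-\bar a\|\le\lambda/\sqrt K$. This is the bounded differences inequality for an average of independent vectors in the unit ball.

On the given ball, $\chi_k$ is Lipschitz in $\theta$ with constant $C\sqrt{\gamma\lambda/M}\le C\sqrt{\lambda/K}$. So $\chi_k-\chi(x_{kk})$, $f_k-F(h_{kk})$ and the hidden-layer gradient of $f_k$ are all $O(K^{-1/3})$.

Within a cell, $\chi$ and $F$ vary by at most $\varepsilon'=\lambda^{-220}$. Hence $p$ and $1-p$ vary by factors $1+O(\varepsilon')$. Summing cell by cell gives
$$I_k=(1+O(\varepsilon'))KZ,\qquad \frac{g_{kk}p_k}{I_k}\le\frac{C\lambda^2}{\min_BK\mathbb P(B)}\le\varepsilon .$$
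It follows that $R_H=(1+O(\varepsilon'))r$. By (1), also $KZD_k=g_{kk}-r+O(\varepsilon'(g_{kk}+r))$. Summing over cells once more gives $\sum_k|G_k|\le C\lambda$ and $\sum_kG_k\chi_k=\nabla r+O(\varepsilon'\lambda)$. These two estimates control the hidden and output parts of $\nabla R_H$, respectively. ∎

**Lemma 5 (An ascent direction).** *With probability $1-o(1)$ over the initialization, there are a vector $u$ with $\|u\|\le C$ and a 1-Lipschitz function $\zeta:[0,\Gamma]\to[-1,1]$ with the following property. If $r(v)\le\Gamma-2$, then, with $e_1$ the first coordinate vector,*
$$\langle\nabla r,\ u-\zeta(r)e_1\rangle\ge c\lambda^{-3/2}\mathcal A-\lambda^{-200},\qquad \langle\nabla r,v\rangle\le C\lambda\sqrt{\mathcal A}.$$

*Proof.* Take $u=(0,-b^0/\sqrt M)$. By Gaussian integration by parts, the mean of $u^T\chi(x)$ over $(W^0,b^0)$ is $\zeta(\|x\|^2)$, where
$$\zeta(t)=-\mathbb E\varphi'(\kappa\xi),\qquad \kappa^2=1+\|\bar a\|^2+t,\qquad \xi\sim\mathcal N(0,1).$$
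The function $-z\varphi''(z)$ is nonnegative, and it is at least $c$ for $1\le|z|\le2$. Thus, on $[0,\Gamma]$,
$$1\ge\zeta'(t)=\frac{\mathbb E[-\kappa\xi\,\varphi''(\kappa\xi)]}{2\kappa^2}\ge c\kappa^{-3}\ge c\lambda^{-3/2}.$$
The variance of $u^T\chi(x)$ is at most $1/M$. Apply Chebyshev's inequality on a $K^{-1/5}$-net of the disc $\|x\|^2\le\Gamma$, which has $O(\lambda K^{2/5})$ points. With probability $1-o(1)$, this gives $|u^T\chi-\zeta(\tilde g)|\le CK^{-1/5}$ for all $h$. Substituting in (12) proves the first inequality.

For the second, (12) and the Cauchy–Schwarz inequality give
$$\langle\nabla r,v\rangle\le2\sqrt{\mathcal A}\,\big(\mathbb E[p(1-p)F^2]/Z\big)^{1/2}.$$
The set $|F|\le2\lambda$ contributes at most $4\lambda^2$ to the last quotient. Elsewhere $p(1-p)F^2\le4\lambda^2K^{-2}$, while $Z\ge c/K$. ∎

The next lemma shows that saturation can slow the GNN only polynomially in the size of its weights.

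**Lemma 6 (No plateau).** *If $1+\|v\|\le\rho\le\lambda^{73}$ and $1+\lambda^{-4}\le r\le\Gamma-2$, then $\mathcal A\ge c\lambda^{-5}\rho^{-3/2}$.*

*Proof.* The function $F$ is $C\rho$-Lipschitz in $h$. For a fixed phase, its first two derivatives in $g$ are bounded by $C\rho$ on $[1/4,\Gamma]$.

Let $\delta=\rho^{-1/2}/10$. If $|g-r|\le\delta$, then $F(g+2\delta)+F(g-2\delta)\ge2F(g)-C$. Hence $p(g)\le C\big(p(g+2\delta)+p(g-2\delta)\big)$. Integrating gives
$$\mathbb Ep\le C\,\mathbb E[p\,1_{|g-r|\ge\delta}]. \tag{13}$$
If $F\le1$ everywhere, then $\mathcal AZ\ge c\delta^2\mathbb Ep$. Since $Z\le rZ\le\lambda\mathbb Ep$, the lemma follows in this case.

Otherwise $F>1$ at some point of the disc $g\le\Gamma$, and $p\ge1/2$ within distance $c/\rho$ of that point. Thus $\mathbb Ep\ge ce^{-\Gamma}\rho^{-2}=c\nu\lambda^A\rho^{-2}$. This implies $Z\le2\mathbb Ep$ and $r\nu=o(\delta\,\mathbb Ep)$. The definition of $r$ says that $\mathbb E[p(g-r)]=r\nu$. By (13),
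$$2\,\mathbb E[p(r-g)_+]=\mathbb E[p|g-r|]-r\nu\ge c\rho^{-1/2}Z. \tag{14}$$
Since $Z\le2$, we also have
$$\mathbb E[(1-p)(r-g)_+]\ge\mathbb E[(1-p)(r-g)]=r-1+r\nu\ge\lambda^{-4}Z/2. \tag{15}$$
It now suffices to prove that, for at least one choice of $y\in\{p,1-p\}$,
$$\mathbb E[y(r-g)_+]\le C\lambda\rho\,\mathcal AZ. \tag{16}$$

On the disc $\mathbb D=\{g\le1/2\}$ we have $(g-r)^2\ge1/4$ and $\|\nabla_hp\|\le C\rho\,p(1-p)$. The $L^1$ Poincaré inequality gives a constant $\bar p\in[0,1]$ with $\mathbb E[|p-\bar p|1_{\mathbb D}]\le C\rho\mathcal AZ$. Moreover, $\min\{\bar p,1-\bar p\}\le2p(1-p)+2|p-\bar p|$. So one choice of $y$ satisfies $\mathbb E[y1_{\mathbb D}]\le C\rho\mathcal AZ$.

For $g\le r$, put $\Theta(g)=\int_g^r(r-t)e^{-t}dt$. Then $\Theta(g)\le\min\{r,\ e^{-g}(r-g)^2\}$. For a fixed phase and $g_0\in[1/4,1/2]$, integration by parts gives
$$\int_{g_0}^ry\,(r-g)e^{-g}dg=y(g_0)\Theta(g_0)+\int_{g_0}^ry'\Theta\,dg\le\lambda y(g_0)+C\rho\int_{g_0}^rp(1-p)(r-g)^2e^{-g}dg .$$
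Average over $g_0$ and the phase. The range $g<g_0$ adds at most $\lambda\mathbb E[y1_{\mathbb D}]$. This proves (16), which together with (14) or (15) proves the lemma. ∎

*Proof of Theorem 3.* With probability $1-o(1)$, Lemma 4 applies to all $m$ samples. Put $T=\lambda^{70}$, write $v_n$ for the output layer at step $n$, and let $r_n=r(v_n)$. By induction, for $n\le N$,
$$\|\theta_n\|\le C\lambda T\le\lambda^{72},\qquad \|v_{n+1}-v_n-\eta\nabla r(v_n)\|\le\eta\lambda^{-200}.$$
From (12) and $\eta\le\lambda^{-2}$, we get
$$r_{n+1}\ge r_n+\tfrac\eta2\|\nabla r(v_n)\|^2-2\eta\lambda^{-400}.$$
Up to step $N$, the decreases of $r_n$ therefore total at most $\lambda^{-300}$, and its total variation is at most $C\lambda$. Also $\sum_{n<N}\|v_{n+1}-v_n\|^2\le1$.

Initially $r_0\ge1-2\nu$. On the ball $\|v\|\le1$ we have $r\le C$ and $\mathcal A\ge c$. So $c\lambda^{-3/2}\le\|\nabla r\|\le C$ there, by Lemma 5 and (12). The iterates stay in this ball for time at least $c$ and gain at least $c\lambda^{-3}$. Hence $r_n\ge1+\lambda^{-4}$ for $1/\eta\le n\le N$.

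Suppose that $r_n\le\Gamma-2$ for all $n\le N$. Let $\rho=1+\max_{n\le N}\|v_n\|$ and $\Sigma=\eta\sum_{n<N}\mathcal A(v_n)$. The first inequality of Lemma 5 and summation by parts give
$$c\lambda^{-3/2}\Sigma\le1+\sum_{n<N}\langle v_{n+1}-v_n,\ u-\zeta(r_n)e_1\rangle\le C\lambda\rho .$$
Next, sum the increments of $\|v_n\|^2$ and apply the second inequality of Lemma 5. This gives
$$\rho^2\le C+C\lambda\sqrt{T\Sigma}\le C\lambda^{9/4}\sqrt{T\rho},\qquad\text{so}\qquad\rho\le C\lambda^{3/2}T^{1/3}.$$
On the other hand, Lemma 6 gives $\Sigma\ge cT\lambda^{-5}\rho^{-3/2}$. Combining the three bounds,
$$T\le C\lambda^{15/2}\rho^{5/2}\le C\lambda^{45/4}T^{5/6}.$$
Thus $T\le C\lambda^{67.5}$, a contradiction.

So some $r_n$ exceeds $\Gamma-2$, and $r_N\ge\Gamma-2-\lambda^{-300}$. Applying Lemma 4 to a test channel, and using $R_H\ge0$ on the exceptional set, gives $J(\theta_N)\ge\Gamma-3$. ∎

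**Role of weight sharing:** The messages are nearly constant in this analysis. The GNN succeeds because one function is applied to every direct channel. Each sample then supplies $K$ examples of the same single-user problem, and their gradients add up.

### C. Generalization

Theorem 2 concerns fresh data and small steps. The next theorem allows any step size and any number of passes over a finite training set. It starts from the rotation-invariance idea of [8], [9].

**Theorem 4 (MLPs need quadratically many samples).** *Let $\psi(h)=h$. Train the MLP on $m\le K^2$ independent samples, with mini-batches chosen independently of the data and the weights. For every $L$, $M$, $\gamma$, $\eta$ and $n$,*
$$\mathbb EJ(\theta_n)\le C\Big(1+\frac{m\log K}{K^2}\Big),$$
*where $C$ depends only on $\sigma_0$.*

*Proof.* The training inputs span a uniformly random subspace $V\subset\mathbb R^{2K^2}$, whose complement has dimension $d=2K^2-m\ge K^2$. Write the test input as $x=y+z$, with $y\in V$ and $z\in V^\perp$. Training neither reads nor changes the restriction of $W_1$ to $V^\perp$. So $W_1z$ is $\|z\|$ times an independent standard Gaussian vector. Given $(V,y,\|z\|)$ and the output $p$, the direction of $z$ is therefore uniform in $V^\perp$.

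Let $\Pi_k$ select the $2K$ real coordinates of row $k$. By concentration on the sphere and a net argument, with probability $1-e^{-cK^2}$,
$$d/4\le\|z\|^2\le d,\qquad \Pi_kP_{V^\perp}\Pi_k^T\succeq I/4\quad\text{for all }k.$$
The exceptional event contributes $o(1)$, since $R\le\sum_kg_{kk}/\sigma^2$.

The vector $\Pi_kz$ depends only on a $2K$-dimensional projection of $z$. For a uniform point on the sphere of radius $\sqrt d$, the density of such a projection, divided by the standard Gaussian density, is at most
$$\sup_{0\le t\le d}(1-t/d)^{(d-2K-2)/2}e^{t/2}\le e^{(2K+2)^2/(2d)}\le C.$$
At the cost of a constant factor, we may thus treat row $k$ as Gaussian, with mean $\Pi_ky$ and covariance between $I/16$ and $I$. Write it as $\xi+h'/\sqrt8$, where $h'$ is standard complex Gaussian and independent of $\xi$.

Given $\xi$, the gains in the row are independent, and
$$\mathbb E[e^{-sp_jg_{kj}}\mid\xi]\le(1+sp_j/8)^{-1}\le(1+s/8)^{-p_j}.$$
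With $P=\sum_jp_j$, it follows that
$$\mathbb E[1/I_k\mid\xi]\le\int_0^\infty e^{-\sigma^2s}(1+s/8)^{-(P-1)_+}ds\le\frac C{1+P}.$$
Since $\log(1+t)\le t$, user $k$ has conditional rate at most $Cp_k(1+|y_{kk}|^2)/(1+P)$. The conditional sum rate is thus at most $C(1+\max_k|y_{kk}|^2)$. Finally, $y$ is rotation invariant with $\mathbb E\|y\|^2=m/2$, so $\mathbb E\max_k|y_{kk}|^2\le Cm\log K/K^2$. ∎

### D. Would More Data or a Wider MLP Close the Gap?

Under the assumptions of Theorem 2, neither would. The theorem allows exact population gradients, and its time bound does not depend on the width.

Nor is the MLP short of expressive power. For either clipped encoding, consider the policy that activates user $k$ when the first coordinate of $x_{kk}$ exceeds $\sqrt{\Gamma-1}$. With high probability it activates $K'\gg\sigma^2\lambda^2$ users, each with signal-to-interference-plus-noise ratio at least $(1-o(1))\Gamma/K'$. Its rate is therefore at least $(1-o(1))\Gamma$. One hidden layer of $K$ logistic units approximates this policy arbitrarily well. The obstacle is the path that training takes.

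The results have several limits. They are asymptotic, and their constants give no prediction for networks with tens of users. Theorem 2 does not cover adaptive optimizers, large steps, normalization layers, ReLU units or a randomly initialized output layer. It also does not cover magnitude inputs at a fixed SNR, a common experimental setting. There our bound on the decoupling error is no smaller than the upward drift of Lemma 1. For magnitude inputs, the theorem gives a superpolynomial time once $\sigma^2$ exceeds a sufficiently large power of $\log K$.

## V. Conclusions

We compared MLPs and GNNs on unsupervised power control under Rayleigh fading. In the setting of Theorem 1, a GNN attains the optimal on-off scaling $\log K$ from one sample in polylogarithmic training time. An MLP of any fixed depth needs time $\exp(K^c)$ merely to match transmission without power control. The benefit of a permutation-equivariant architecture can therefore exceed every polynomial in the network size. It remains open whether such a gap holds for adaptive optimizers, or for magnitude inputs at a fixed SNR.
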